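# INDEFINITE COPOSITIVE MATRICES WITH AT MOST THREE POSITIVE EIGENVALUES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jargalsaikhan proved that an indefinite copositive matrix with exactly one positive eigenvalue is nonnegative. This paper characterizes the indefinite copositive matrices of any order with at most *three* positive eigenvalues. Each is the sum of a nonnegative matrix and a matrix $(r_ir_j\cos\theta_{ij})$ whose angles satisfy explicit inequalities on triples of indices. It follows that each has a sum-of-squares certificate with a linear multiplier. The decomposition can fail for four positive eigenvalues. The Perron-Frobenius criterion of Jargalsaikhan is also extended to indefinite matrices with any number of positive eigenvalues.

**Key words.** Copositive matrices, Inertia, Perron-Frobenius property, Sums of squares.

**AMS subject classifications.** 15B48, 15A63, 90C22.

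## 1. Introduction.

A real symmetric $n\times n$ matrix $A$ is *copositive* if $x^TAx\ge0$ on the nonnegative orthant $\mathbb R^n_+$. A *zero* of such a matrix is a nonzero $z\in\mathbb R^n_+$ with $z^TAz=0$, and $A$ is *strictly copositive* if it has no zero. We write $\mathcal N$ for the cone of nonnegative symmetric matrices.

Jargalsaikhan [9, Theorem 2.3] showed that three conditions are equivalent for an indefinite matrix with exactly one positive eigenvalue: copositivity, nonnegativity, and the Perron-Frobenius property together with a nonnegative diagonal. The next two definitions allow us to extend this theorem.

**Definition 1.1.** A symmetric matrix has the *weak Perron-Frobenius property* if the span of the eigenvectors of its positive eigenvalues contains a nonzero nonnegative vector.

For one positive eigenvalue, this is the property used in [9]. Related properties are studied in [2, 10].

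**Definition 1.2.** A skew-symmetric matrix $(\theta_{ij})$ with entries in $[-\pi,\pi]$ is *admissible* if, whenever $\theta_{ij}>0$ and $\theta_{jk}>0$,

$$\theta_{ik}>0\ \Rightarrow\ \theta_{ij}+\theta_{jk}\le\theta_{ik},\qquad\quad \theta_{ki}>0\ \Rightarrow\ \theta_{ij}+\theta_{jk}+\theta_{ki}\le2\pi. \tag{1.1}$$

A matrix $(r_ir_j\cos\theta_{ij})$ with $r\in\mathbb R^n_+$ and $(\theta_{ij})$ admissible is called *angular*. The set of angular matrices is denoted by $\mathcal A$.

Our main result, Theorem 4.6, says that an indefinite matrix $A$ with at most three positive eigenvalues is copositive if and only if $A\in\mathcal A+\mathcal N$. Equivalently, there are a nonzero $\ell\in\mathbb R^n_+$ and positive semidefinite matrices $P_1,\dots,P_n$ such that

$$(\ell^Tx)(x^TAx)-\sum_{i=1}^n x_i\,x^TP_ix\quad\text{has nonnegative coefficients.} \tag{1.2}$$

The closest earlier results restrict the order or the entries of the matrix. Up to order four, every copositive matrix is the sum of a positive semidefinite and a nonnegative matrix [3]. This fails for the Horn matrix, which has order five and three positive eigenvalues. Hildebrand [5] found the extreme copositive matrices of order five in a trigonometric form, which Definition 1.2 generalizes.

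The matrices satisfying (1.2) with $\ell=(1,\dots,1)^T$ form Parrilo's cone $\mathcal K^{(1)}$ [12]. Dickinson, Dür, Gijben and Hildebrand [4] proved that it contains all copositive matrices of order five with unit diagonal. Without the condition on the diagonal, some higher cone of Parrilo's hierarchy suffices in order five [13]. Baek and Vargas [1] recently gave certificates for graph matrices and for copositive matrices with unit diagonal and entries in $\{-1,0,1\}$. Certificates with a free multiplier, such as (1.2), were introduced by Vargas, Vera and Dickinson; see [1].

It is known that a matrix with $p$ positive eigenvalues is copositive once its principal submatrices of order at most $p+1$ are; see [14]. For indefinite matrices, we show that the weak Perron-Frobenius property replaces all the tests of order $p+1$.

We denote the all-ones matrix by $J$.

## 2. Copositive matrices with exactly $p$ positive eigenvalues.

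A zero with only positive entries is an unconstrained local minimizer of $x^TAx$, and so forces $A$ to be positive semidefinite. Thus every indefinite copositive matrix satisfies

$$x^TAx>0\quad\text{whenever all entries of }x\text{ are positive.} \tag{2.1}$$

The case $p=1$ of the following result is [9, Proposition 2.1].

**Proposition 2.1.** *An indefinite symmetric matrix $A$ with exactly $p$ positive eigenvalues is copositive if and only if it has the weak Perron-Frobenius property and its principal submatrices of order $p$ are copositive.*

*Proof.* Let $E$ be the span in Definition 1.1. For $d\in E^\perp$ we have $d^TAd\le0$, with equality only if $Ad=0$.

Let $A$ be copositive. By (2.1), $E^\perp$ contains no positive vector. By Stiemke's theorem of the alternative, $E$ contains a nonzero nonnegative vector. The condition on submatrices is clear.

Conversely, assume both conditions, and let $y\in E$ be nonzero and nonnegative. Suppose that $x\ge0$ satisfies $x^TAx<0$, and choose $x$ with minimal support $S$. Then $|S|\ge p+1$, so the space $D$ of vectors in $E^\perp$ supported in $S$ is nonzero.

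If $y$ does not vanish on $S$, take any nonzero $d\in D$. If $y$ vanishes on $S$, then $\dim D\ge|S|-(p-1)\ge2$, and we take a nonzero $d\in D$ whose entries sum to zero. In both cases, neither $d$ nor $-d$ is positive on all of $S$.

Choose the sign of $d$ so that $x^TAd\le0$. If $d\ge0$, minimality of $S$ gives $d^TAd=0$, hence $Ad=0$, and we replace $d$ by $-d$. Now $d$ has a negative entry, and $(x+td)^TA(x+td)<0$ for all $t\ge0$. The largest $t$ with $x+td\ge0$ contradicts the minimality of $S$. $\square$

The order $p$ cannot be lowered. For $p\ge2$, consider the direct sum of $[1]$ and the $p\times p$ matrix $(p-\frac12)I-J$. It has $p$ positive eigenvalues and the weak Perron-Frobenius property, and its principal submatrices of order $p-1$ are positive definite. It is not copositive.

## 3. Angular matrices.

The next certificate extends those for the Horn and Hildebrand matrices in [12, 4].

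**Proposition 3.1.** *Let $C=(r_ir_j\cos\theta_{ij})$ be angular. Then*

$$(r^Tx)(x^TCx)-\sum_i r_ix_i\Big[\Big(\sum_j r_jx_j\cos\theta_{ij}\Big)^2+\Big(\sum_j r_jx_j\sin\theta_{ij}\Big)^2\Big]$$

*has nonnegative coefficients. In particular, $C$ is copositive.*

*Proof.* For indices $i,j,k$, put $a=\theta_{ij}$, $b=\theta_{jk}$, $c=\theta_{ki}$ and $\sigma=(a+b+c)/2$. The polynomial equals $\frac13\sum_{i,j,k}G_{ijk}\,r_ir_jr_k\,x_ix_jx_k$, where

$$\begin{aligned}G_{ijk}&=\cos a+\cos b+\cos c-\cos(b+c)-\cos(c+a)-\cos(a+b)\\&=2\sin\sigma\,[\sin(\sigma-a)+\sin(\sigma-b)+\sin(\sigma-c)]\\&=2\sin^2\sigma+8\sin\sigma\,\sin\tfrac a2\,\sin\tfrac b2\,\sin\tfrac c2 .\end{aligned}$$

If $abc=0$, this is nonnegative. Otherwise, since $G_{ijk}$ is symmetric in its indices, we may assume $a,b>0$. By (1.1), either $c>0$ and $0<\sigma\le\pi$, or $c<0$ and $-\pi/2<\sigma\le0$. In both cases $G_{ijk}\ge0$. $\square$

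**Example 3.2.** Take indices modulo $5$, and let $\varphi_i\ge0$ with $\sum_i\varphi_i\le\pi$. Put

$$\theta_{i,i+1}=\pi-\varphi_i,\qquad \theta_{i+2,i}=\varphi_i+\varphi_{i+1}.$$

On the triples $\{i,i+1,i+2\}$, the angles sum to $2\pi$. On the other triples, the first inequality in (1.1) reads $\sum_i\varphi_i\le\pi$. So these angles are admissible. They give the Horn matrix for $\varphi=0$, and Hildebrand's matrices [5] when all $\varphi_i>0$ and $\sum_i\varphi_i<\pi$.

Modulo $7$, the angles $\theta_{i,i+1}=0$, $\theta_{i,i+2}=\pi/2$ and $\theta_{i,i+3}=\pi$ are admissible. They give the extreme matrix of Hoffman and Pereira [8], which also has exactly three positive eigenvalues.

## 4. Copositive matrices with at most three positive eigenvalues.

We represent matrices as Gram matrices in $V=\mathbb R^3\times\mathbb R^q$, equipped with

$$\langle(x,y),(x',y')\rangle=x^Tx'-y^Ty',\qquad Q(\xi)=\langle\xi,\xi\rangle.$$

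For $\xi=(x,y)$ we write $\bar\xi=x$. Orthogonality in $V$ refers to this form. Call $v_1,\dots,v_n\in V$ a *regular system* if:

- (R1) the $v_i$ are linearly independent, and $B=(\langle v_i,v_j\rangle)$ is strictly copositive with unit diagonal;
- (R2) any three or fewer of the $\bar v_i$ are linearly independent;
- (R3) for each $i$ there is $u_i\in V$ with $Q(u_i)>0$, $\langle u_i,v_i\rangle=0$ and $\langle u_i,v_j\rangle>0$ for $j\ne i$.

We first treat a fixed regular system. Its angles $\theta_{ij}$ will be suprema of lengths of walks, an idea taken from the definition of distance in Lorentzian geometry. Proposition 4.5 then reduces the general case to this one.

By (R1), no nontrivial nonnegative combination of the $\bar v_i$ vanishes. Hence some linear form $h$ on $\mathbb R^3$ is positive on all of them. The points $a_i=\bar v_i/h(\bar v_i)$ lie in the plane $h=1$, which we orient. They are distinct, and no three are collinear.

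Call $\{i,j\}$ an *edge* if $B_{ij}<1$. Strict copositivity gives $B_{ij}>-1$, so for an edge we can define

$$d_{ij}=\arccos B_{ij}\in(0,\pi),\qquad t_{ij}=\frac{v_j-(\cos d_{ij})v_i}{\sin d_{ij}}.$$

Then $t_{ij}\perp v_i$ and $Q(t_{ij})=1$. Two edges $\{j,i\}$ and $\{i,k\}$, possibly equal, form a *corner* $(j,i,k)$. The corner is *reversed* if $\langle t_{ij},t_{ik}\rangle\le-1$. If it is not reversed, then $Q$ is positive on the segment from $t_{ij}$ to $t_{ik}$, and therefore

$$Q(\alpha v_j+\beta v_k+\gamma v_i)>0\quad\text{whenever }\alpha\beta\ge0\text{ and }(\alpha,\beta,\gamma)\neq0. \tag{4.1}$$

The linear map $D_i\xi=\bar\xi-h(\bar\xi)a_i$ takes values in the plane $h=0$, and sends $t_{ij}$ to a positive multiple of $a_j-a_i$. If $\xi\perp v_i$ and $D_i\xi=0$, then $\bar\xi=\gamma\bar v_i$ for some $\gamma$, so $Q(\xi)+\gamma^2=Q(\xi-\gamma v_i)\le0$. Thus

$$\xi\perp v_i\ \text{ and }\ Q(\xi)>0\quad\Rightarrow\quad D_i\xi\ne0. \tag{4.2}$$

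**Lemma 4.1.**

*(a) If $(j,i,k)$ is reversed, then $\{j,k\}$ is an edge and $d_{jk}\ge d_{ij}+d_{ik}$.*

*(b) For each ordered edge $(i,j)$, one can choose a polar angle $\psi_{ij}\in\mathbb R$ of $a_j-a_i$ so that $|\psi_{ij}-\psi_{ik}|<2\pi$ for every corner $(j,i,k)$, and $|\psi_{ij}-\psi_{ik}|<\pi$ if the corner is not reversed.*

*Proof.* (a) We have $Q(t_{ij}+t_{ik})\le0$. If $d_{ij}+d_{ik}\ge\pi$, then $\cot d_{ij}+\cot d_{ik}\le0$. In that case $t_{ij}+t_{ik}$ is a nontrivial nonnegative combination of $v_i,v_j,v_k$, contrary to (R1). Hence $d_{ij}+d_{ik}<\pi$, and the claim follows from

$$B_{jk}=\cos d_{ij}\cos d_{ik}+\langle t_{ij},t_{ik}\rangle\sin d_{ij}\sin d_{ik}\le\cos(d_{ij}+d_{ik}).$$

(b) By (4.2), $R_i=\{-cD_iu_i: c\ge0\}$ is a ray. Suppose that $\xi\perp v_i$, $Q(\xi)>0$ and $\langle u_i,\xi\rangle\ge0$. Then $Q(\xi+cu_i)>0$ for all $c\ge0$, so $D_i\xi\notin R_i$ by (4.2). This applies to each $t_{ij}$.

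Choose a continuous polar angle on the complement of $R_i$, and let $\psi_{ij}$ be its value at $D_it_{ij}$. Its range is an open interval of length $2\pi$, which gives the first bound. If $(j,i,k)$ is not reversed, the whole segment from $D_it_{ij}$ to $D_it_{ik}$ avoids $R_i$. The polar angle changes by less than $\pi$ along this segment. $\square$

The next lemma is the main step. It is similar in spirit to the reversed Fenchel inequality of Ye, Ma and Wang [15], which we do not use.

**Lemma 4.2.** *Suppose that, after renumbering, $a_1,\dots,a_m$ with $m\ge3$ are the consecutive vertices of a convex polygon. Taking indices modulo $m$, suppose that every $\{i,i+1\}$ is an edge and no corner $(i-1,i,i+1)$ is reversed. Then $\sum_{i=1}^m d_{i,i+1}<2\pi$.*

*Proof.* All indices in this proof lie in $\{1,\dots,m\}$. For a set $T$ of three indices, let $V_T$ be the span of the corresponding $v_i$. By (R2), $\xi\mapsto\bar\xi$ maps $V_T$ bijectively onto $\mathbb R^3$.

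*Step 1: $Q$ is positive definite on every $V_T$.* For $m=3$ this follows from (4.1), since among three real numbers some two have a nonnegative product.

Let $m\ge4$ and suppose that the claim fails. Put $Q_s(x,y)=\|x\|^2-s\|y\|^2$, with bilinear form $\langle\cdot,\cdot\rangle_s$. There is a least $s\in(0,1]$ for which $Q_s$ is not positive definite on some $V_T$. For this $s$, the form $Q_s$ is positive semidefinite on the span of every triple. Moreover, there is a nonzero $\nu=\sum_{i\in T}c_iv_i$ such that

$$f(j):=\langle\nu,v_j\rangle_s$$

vanishes for $j\in T$. In particular, $Q_s(\nu)=0$.

For any triple $U$, let $\nu_U\in V_U$ be determined by $\bar\nu_U=\bar\nu$. If $\nu_U\ne\nu$, then $Q_s(\nu_U-\nu)<0\le Q_s(\nu_U)$. Expanding the left side gives

$$\nu_U\neq\nu\quad\Rightarrow\quad\langle\nu,\nu_U\rangle_s>0. \tag{4.3}$$

So if $f$ vanishes on $U$, then $\nu\in V_U$. Conversely, if $\nu\in V_U$, then $f$ vanishes on $U$ by semidefiniteness. If $f$ vanished at four indices, $\nu$ would lie in the span of any three of the four corresponding vectors, which is impossible by linear independence. Hence $f(l)\ne0$ for $l\notin T$.

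Fix $l\notin T$ and write $\bar v_l=\sum_{i\in T}b_i\bar v_i$. All $b_i$ are nonzero by (R2). For $U=(T\setminus\{i\})\cup\{l\}$, the coefficient of $v_l$ in $\nu_U$ is $c_i/b_i$. Thus (4.3) gives

$$f(l)\,c_i/b_i>0\qquad(i\in T).$$

So $b$ and $c$ have equal or opposite sign patterns.

The triple $T$ cuts the boundary of the polygon into three arcs. By convexity, $b_i$ is positive at the two ends of the arc containing $a_l$, and negative at the third index. Since $c$ does not depend on $l$, all vertices outside $T$ lie on one arc. Therefore $T=\{i-1,i,i+1\}$ for some $i$, and $c_{i-1}c_{i+1}>0$. Now (4.1) gives $0=Q_s(\nu)\ge Q(\nu)>0$, a contradiction.

*Step 2: an inequality for angles.* By Step 1, all pairs are edges. For distinct $i,j,k$, the angle $\alpha_i(j,k)=\arccos\langle t_{ij},t_{ik}\rangle$ is defined and lies in $(0,\pi)$. We claim that if $a_l-a_i$ is a positive combination of $a_j-a_i$ and $a_k-a_i$, then

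$$\alpha_i(j,l)+\alpha_i(l,k)\le\alpha_i(j,k). \tag{4.4}$$

Write $t_{il}=t+\eta$, where $t$ lies in the Euclidean plane spanned by $t_{ij}$ and $t_{ik}$, and $\eta\perp V_{\{i,j,k\}}$. Since $Q$ has only three positive eigenvalues, $Q(\eta)\le0$. Hence $Q(t)=\rho^2$ with $\rho\ge1$.

For $0\le s\le1$ and $(\beta,\gamma)\ne0$, we have

$$Q(\beta t_{ij}+\gamma(t+s\eta))\ge Q(\beta t_{ij}+\gamma t_{il})>0.$$

By (4.2), $D_i(t+s\eta)$ never meets the line spanned by $D_it_{ij}$. The same holds with $k$ in place of $j$. Moving from $s=1$ to $s=0$ shows that $D_it$ is a positive combination of $D_it_{ij}$ and $D_it_{ik}$. So $t$ is a positive combination of $t_{ij}$ and $t_{ik}$.

Consequently, $t$ splits $\alpha_i(j,k)<\pi$ into two angles, whose cosines satisfy $c_1+c_2>0$. The left side of (4.4) is $F(\rho)$ and the right side is $F(1)$, where

$$F(z)=\arccos(zc_1)+\arccos(zc_2).$$

For $1\le z\le\rho$,

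$$F'(z)=-\frac{c_1}{\sqrt{1-z^2c_1^2}}-\frac{c_2}{\sqrt{1-z^2c_2^2}}<0,$$

because $c\mapsto c/\sqrt{1-z^2c^2}$ is odd and increasing. This proves (4.4).

*Step 3: unfolding onto the sphere.* By Step 1, each triple $v_1,v_j,v_{j+1}$ with $2\le j\le m-1$ has the Gram matrix of a nondegenerate triangle on the unit sphere of $\mathbb R^3$. The sides and angles of this triangle are the corresponding numbers $d$ and $\alpha$.

Place these triangles side by side, with the vertex for $v_1$ at the north pole. By repeated use of (4.4), their angles at the pole sum to at most $\alpha_1(2,m)<\pi$. Their union is therefore a simple spherical polygon. It lies in a lune of angle less than $\pi$ and avoids the south pole, so it lies in an open hemisphere.

For $3\le j\le m-1$, its interior angle at the $j$th vertex is

$$\alpha_j(j-1,1)+\alpha_j(1,j+1)\le\alpha_j(j-1,j+1)<\pi.$$

The angles at vertices $2$ and $m$ belong to single triangles, so they are also less than $\pi$. Hence the spherical polygon is convex. Its perimeter is $\sum_i d_{i,i+1}$, and a convex polygon in an open hemisphere has perimeter less than $2\pi$. $\square$

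Give each ordered edge the *weight*

$$\omega_{ij}=\frac{\pi+\psi_{ij}-\psi_{ji}}{2\pi}.$$

These weights are integers, and $\omega_{ij}+\omega_{ji}=1$. The weight of a walk along edges is the sum of the $\omega_{ij}$ over its steps, and its *length* is the sum of the $d_{ij}$. A walk may repeat indices.

**Lemma 4.3.** *Every closed walk with at least two steps has weight at least $1$. If its weight is $1$, then its length is less than $2\pi$.*

*Proof.* At a corner $(j,i,k)$ of the walk, put $\tau=\pi+\psi_{ik}-\psi_{ij}$. Modulo $2\pi$, this is the turning angle at $a_i$ of the corresponding closed planar path. The sum of all the $\tau$ is $2\pi$ times the weight. By Lemma 4.1(b), $\tau\in(-\pi,3\pi)$, and $\tau\in(0,2\pi)$ unless the corner is reversed.

Consider first a triangle of edges, traversed counterclockwise. Each $\tau$ equals the exterior angle, except that it may be larger by $2\pi$ at a reversed corner. By Lemma 4.1(a), at most one corner is reversed. So the weight is $1$ or $2$. The weights of the two orientations sum to $3$. Hence

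$$\omega_{ij}+\omega_{jk}+\omega_{ki}\in\{1,2\}\quad\text{for every triangle of edges.} \tag{4.5}$$

We now use induction on the number $m$ of steps. For $m=2$, the weight is $1$ and the length is $2d_{ij}<2\pi$.

Let $m\ge3$. If the walk has a reversed corner $(j,i,k)$, replace these two steps by the step from $j$ to $k$. By Lemma 4.1(a), the length does not decrease. By (4.5), $\omega_{ji}+\omega_{ik}\ge\omega_{jk}$, so the weight does not increase. Both claims follow by induction.

Otherwise all $\tau$ are positive, so the weight is at least $1$. Suppose that it equals $1$. If some $\tau\ge\pi$, the others sum to at most $\pi$. The step vectors of the planar path then lie in a closed half-plane bounded by a line through the origin. As $m\ge3$, one of them lies in its interior, so they cannot sum to zero.

Thus all turning angles lie in $(0,\pi)$ and sum to $2\pi$. The path is then a convex polygon traversed once, and Lemma 4.2 applies. $\square$

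**Proposition 4.4.** *The Gram matrix $B$ of a regular system belongs to $\mathcal A+\mathcal N$.*

*Proof.* For an ordered edge $(i,j)$, let $L_{ij}$ be the supremum of the lengths of all walks from $i$ to $j$ of weight $\omega_{ij}$. The edge itself is such a walk. Concatenating walks and using Lemma 4.3, we get

$$L_{ij}\ge d_{ij}>0,\qquad L_{ij}+L_{ji}\le2\pi.$$

If the triangle $i\to j\to k\to i$ has weight $1$, then $\omega_{ij}+\omega_{jk}=\omega_{ik}$. In the same way, we obtain

$$L_{ij}+L_{jk}\le L_{ik},\qquad L_{ij}+L_{jk}+L_{ki}\le2\pi. \tag{4.6}$$

For each edge, choose an order $(i,j)$ with $L_{ij}\le L_{ji}$, and set $\theta_{ij}=-\theta_{ji}=L_{ij}\in[d_{ij},\pi]$. Set all other $\theta_{ij}$ equal to $0$. Then $\cos\theta_{ij}\le B_{ij}$ for all $i,j$.

To verify (1.1), let $\theta_{ij},\theta_{jk}>0$ and $\theta_{ik}\ne0$. If $i\to j\to k\to i$ has weight $1$, then (1.1) follows from (4.6). Otherwise, by (4.5), the opposite triangle has weight $1$. Applying (4.6) to $i\to k\to j\to i$ and to $j\to i\to k\to j$ gives

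$$L_{ij}>L_{kj}\ge L_{jk}>L_{ji}\ge L_{ij},$$

which is impossible. $\square$

**Proposition 4.5.** *Every indefinite copositive matrix $A$ with at most three positive eigenvalues belongs to $\mathcal A+\mathcal N$.*

*Proof.* The admissible matrices form a compact set, and $r_i^2\le A_{ii}$ in any decomposition. Hence $\mathcal A+\mathcal N$ is closed. It is also preserved by positive diagonal scaling and by adding nonnegative matrices.

By (2.1), $(I+\varepsilon J)A(I+\varepsilon J)$ is strictly copositive for $\varepsilon>0$, and it has the inertia of $A$. So it suffices to treat strictly copositive matrices with at most three positive eigenvalues, whether indefinite or not. An index $i$ with a nonnegative row can be discarded by setting $r_i=0$ and $\theta_{ij}=0$ for all $j$. We therefore assume that every row has a negative entry.

We next lower the diagonal entries one at a time. Fix $i$, and let $A(a)$ be $A$ with its $i$th diagonal entry replaced by $a>0$. Put

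$$\mu(a)=\min\Big\{x^TA(a)x:\ x\ge0,\ \sum_{j\ne i}x_j=1\Big\}.$$

Let $\mu_0>0$ be the minimum under the additional constraint $x_i=0$. The function $\mu$ is continuous, and $\mu(A_{ii})>0$. Since row $i$ has a negative entry, $\mu(a)\to-\infty$ as $a\to0$. So we can choose $a\le A_{ii}$ with $0<\mu(a)<\mu_0$.

Then $A(a)$ is strictly copositive, and a minimizer $y$ has $y_i>0$. By the optimality conditions, $g^i=A(a)y$ satisfies $g^i_i=0$ and $g^i_j\ge\mu(a)>0$ for $j\neq i$. Lowering a diagonal entry does not increase the number of positive eigenvalues. As $y^TA(a)y>0$, the form of $A(a)$ has at most two positive eigenvalues on

$$H_i=\{x:(g^i)^Tx=0\}.$$

This remains true, with $g^i$ kept fixed, when other diagonal entries are lowered.

Do this for every $i$. Then subtract $\delta I$, with $\delta>0$ so small that the resulting matrix $B$ is nonsingular and strictly copositive. We have $A-B\in\mathcal N$, and $B$ has $p\le3$ positive eigenvalues. No $H_i$ contains a three-dimensional subspace on which the form of $B$ is positive semidefinite.

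Identify $\mathbb R^n\times\mathbb R^{3-p}$, carrying the form $B\oplus I$, with $V$. Let $v_1,\dots,v_n$ be the first $n$ coordinate vectors. Put $u_i=(B^{-1}g^i,w)$ with $w\in\mathbb R^{3-p}$, so that $\langle u_i,v_j\rangle=g^i_j$.

If $p<3$, a sufficiently long $w$ gives $Q(u_i)>0$. If $p=3$, then $u_i^\perp=H_i$. In $V$, the orthogonal complement of a vector with $Q\le0$ contains a three-dimensional positive semidefinite subspace. So again $Q(u_i)>0$, and (R3) holds.

An arbitrarily small perturbation of the $v_i$ achieves (R2) and preserves linear independence and strict copositivity. It also preserves (R3), once $u_i$ is projected onto the new $v_i^\perp$. After normalization, we have a regular system. Proposition 4.4, scaling and closedness now give $B\in\mathcal A+\mathcal N$. $\square$

Propositions 2.1, 3.1 and 4.5 together give the main theorem.

**Theorem 4.6.** *For an indefinite symmetric matrix $A$ with exactly $p\le3$ positive eigenvalues, the following are equivalent:*

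*(a) $A$ has the weak Perron-Frobenius property, and its principal submatrices of order $p$ are copositive;*

*(b) $A$ is the sum of an angular matrix and a nonnegative matrix;*

*(c) (1.2) holds for some nonzero $\ell\in\mathbb R^n_+$ and positive semidefinite matrices $P_1,\dots,P_n$;*

*(d) $A$ is copositive.*

*In (c), each $P_i$ can be chosen of rank at most two.*

*Proof.* Proposition 2.1 gives (a) $\Leftrightarrow$ (d), and Proposition 4.5 gives (d) $\Rightarrow$ (b). Assume (b). If $r\ne0$, Proposition 3.1 gives (c) with $\ell=r$ and ranks at most two. If $r=0$, take $P_i=0$ and any nonzero $\ell\ge0$. Finally, (c) gives $x^TAx\ge0$ for positive $x$, and (d) follows by continuity. $\square$

With the normalization $\sum_i\ell_i=1$, condition (c) is one semidefinite feasibility problem with $n$ blocks of order $n$. The Horn matrix $H$ shows that a multiplier of degree zero would not suffice. The vector $\ell$ cannot be fixed as $(1,\dots,1)^T$ either, since $H\oplus[0]$ belongs to none of Parrilo's cones [11]. It can be fixed in the following cases.

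**Corollary 4.7.** *Let $A$ be an indefinite copositive matrix with unit diagonal and at most three positive eigenvalues.*

*(a) If every index lies in the support of a zero of $A$, then $A\in\mathcal K^{(1)}$.*

*(b) If $A$ generates an extreme ray of the copositive cone, then $A=(\cos\theta_{ij})$ with $(\theta_{ij})$ admissible, and $A\in\mathcal K^{(1)}$.*

*Proof.* Write $A=C+N$ with $C\in\mathcal A$ and $N\in\mathcal N$. Every zero $z$ of $A$ satisfies $z^TNz=0$. In case (a), $N$ therefore has zero diagonal, so all $r_i=1$, and Proposition 3.1 applies.

In case (b), $C$ is a nonnegative multiple of $A$. It is nonzero, because a nonnegative matrix of order at least two with unit diagonal is not extreme. So $A$ itself is angular, with all $r_i=1$, and Proposition 3.1 applies again. $\square$

The last example shows that the bound of three in Proposition 4.5 is best possible, even if more summands are allowed.

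**Example 4.8.** Hildebrand and Afonin [7] constructed an extreme copositive $6\times6$ matrix $A$ with unit diagonal that is not in $\mathcal K^{(1)}$. Suppose that $A$ were a sum of angular, positive semidefinite and nonnegative matrices. By extremality it would be of one of these three types, and hence in $\mathcal K^{(1)}$. So no such decomposition exists, and $A$ has at least four positive eigenvalues by Proposition 4.5.

It has exactly four. Otherwise it has five positive eigenvalues and one negative eigenvalue, the latter with eigenvector $e$. By [6, Lemma 4.3], if $w$ is orthogonal to all zeros of $A$, then $A-\varepsilon ww^T$ is copositive for some $\varepsilon>0$. Extremality therefore forces the zeros to span $\mathbb R^6$.

The form is positive definite on $e^\perp$, so no zero lies there. Hence there are linearly independent zeros $z,z'$ which, after positive scaling, satisfy $e^Tz=e^Tz'$. This gives

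$$0<(z-z')^TA(z-z')=-(z+z')^TA(z+z')\le0,$$

a contradiction.

## 5. Conclusion.

The description of indefinite copositive matrices with one positive eigenvalue extends to three positive eigenvalues when a single angular matrix is added to the nonnegative part. The angles give an explicit certificate with a linear multiplier, in every order. The Perron-Frobenius criterion extends to all indefinite matrices.

The decomposition does not extend to four positive eigenvalues. We do not know whether a certificate of the form (1.2) always exists in that case.
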